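# Bandits with Depleting Reservoirs: The Value of Keeping Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit model of Kalvit and Zeevi, an arm drawn from a reservoir at time $t$ is optimal with a decaying probability $\alpha(t)$. We show that regret in this model is governed by the number $M$ of arms that the decision maker can keep. For every non-increasing $\alpha\le 1/2$ and every $M\ge2$, we determine the minimax regret over $n$ rounds up to logarithmic factors. When $\alpha(t)\propto t^{-\gamma}$ with $0<\gamma<1$, it is $n^{(1+\gamma)/2}$ for each fixed $M$ and reaches $\sqrt n$ at a sharp polylogarithmic value of $M$. At the critical rate $\alpha(t)\sim c/t$ with $M=n^\beta$, the optimal instance-dependent regret exponent is exactly $(1-c[\beta+(1-\beta)\theta])^+$, where $\theta$ is an explicit function of the two means. We also characterize the exponents attainable without knowing the gap. This answers an open question of Kalvit and Zeevi for policies that keep $n^{o(1)}$ arms: every such gap-adaptive policy has exponents arbitrarily close to $1$ on instances where a gap-aware policy has regret $O(\log^2 n)$.

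## 1 Introduction

**Background.** Kalvit and Zeevi [1] study a reservoir with two types of arms whose means differ by $\Delta$. In their exogenous model, a query at time $t$ returns an optimal arm with probability $\alpha(t)$. They prove that sub-linear regret requires $\sum_t\alpha(t)=\infty$. For $\alpha(t)=ct^{-\gamma}$ with $\gamma<1$, they obtain polylogarithmic regret given a lower bound on $\Delta$, and $\tilde O(n^\gamma)$ without one. They ask whether a difference between gap-aware and gap-adaptive policies is fundamental. Their bounds do not identify the optimal regret, and give no sub-linear guarantee at the critical rate $1/t$.

**Keeping arms.** Both policies in [1] hold two arms at a time. With a static reservoir, two arms suffice for minimax regret $\tilde O(\sqrt n)$ [3]. Depletion changes this, because an arm takes one pull to acquire and about $\Delta^{-2}$ pulls to evaluate. A decision maker who can keep many arms may acquire them early and evaluate them later. One who cannot must evaluate while the reservoir drains. The second situation is natural in the markets that motivate [1], where idle agents leave.

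**Challenges.** Regret is often driven by events of polynomially small probability, so losing a constant factor in an information inequality changes the exponent. In addition, arms acquired at different times have different priors, and returning to an old arm can be useful. The usual reduction of search to one arm at a time is therefore unavailable.

**Contributions.** We prove a lower bound for every reservoir and every capacity $M$ (Theorem 1). It determines the minimax regret up to logarithmic factors, and one policy attains this rate without knowing $\alpha$ or the means (Theorem 2). At the critical rate we find the exact trade-off between capacity and regret (Theorem 3). We then show that the exponents of any policy, across all gaps and critical reservoirs, are governed by a single stopping rule for one arm (Theorem 4). The separation between gap-aware and gap-adaptive policies follows (Corollary 2).

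### 1.1 Related literature

**Bandits with a reservoir.** The closest work is [1]. Static reservoirs are studied in [2, 3, 4]. In [5, 6] arms arrive over time and remain available, whereas here an arm must be acquired by a pull.

**Bandits with limited arm memory.** Non-recalling and bounded-memory policies appear in [7, 8], and sharp memory–regret trade-offs for streams of finitely many arms in [9, 10]. The loss we find has a different cause. It occurs with only two types, and it disappears when the reservoir is static.

**Sequential search.** Lai, Poor, Xin and Georgiadis [11] show that repeated likelihood-ratio tests are optimal for searching a static population. Sample complexity bounds appear in [12, 13]. Our screening step uses the test of [11], and our schedule over sample sizes is similar in spirit to the adaptive procedure of [13]. The constant $\theta$ is classical: it is Lorden's $L$-number [14]. We claim no novelty for Proposition 1(i), and Proposition 1(iii) is a relative of Farrell's theorem [15].

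### 1.2 Outline of the paper

§2 sets up the problem, §3 presents the policies, §4 states the results and §5 concludes. Proofs are in the technical appendix.

## 2 Problem formulation

**Primitives.** Optimal arms have mean $p$ and inferior arms have mean $q$, with $0<q<p<1$ and $\Delta=p-q$. Types are hidden. Given the types, rewards are independent and lie in $[0,1]$.

A policy can replace each reward $X$ by a Bernoulli$(X)$ draw [16]. Bernoulli rewards are thus the worst case for given means, and we assume them throughout. All our upper bounds extend to general rewards by this device.

**Reservoir access.** In round $t$ the decision maker pulls one arm $\pi_t$, which is either held or newly queried. A new arm is optimal with probability $\alpha(t)$, independently of the past. Except in §4.3, $\alpha$ is deterministic and non-increasing, with $\alpha(1)\le1/2$. Put
$$A(t)=\sum_{s\le t}\alpha(s),\qquad F(t)=\prod_{s\le t}(1-\alpha(s)).$$

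**Admissible controls.** A policy belongs to $\Pi_M$ if it holds at most $M$ arms in every round, including the one it pulls. Discarded arms never return. A policy may randomize, know $n$ and remember all past data. Thus $\Pi_n$ is unrestricted, and both algorithms of [1] lie in $\Pi_2$. If arms leave after $w$ consecutive idle rounds, then every policy lies in $\Pi_{w+1}$.

The expected regret and the minimax regret are
$$\mathbb ER_n^\pi=\Delta\sum_{t\le n}\mathbb P(\pi_t\text{ is inferior}),\qquad \mathcal R(n,M,\alpha)=\inf_{\pi\in\Pi_M}\sup_{p,q}\mathbb ER_n^\pi .$$

**Notation.** We take $n\ge3$ and write $\Lambda=\lceil\log n\rceil$. The symbols $P_p,E_p$ refer to one stream $X_1,X_2,\dots$ of Bernoulli$(p)$ rewards, with partial sums $S_k$. For a binary string $h$, let $L(h)=P_p(h)/P_q(h)$, and let $L_k=L(X_1\cdots X_k)$. The divergence $D$ is $-E_q\log L_1$.

## 3 Distribution-agnostic policies

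### 3.1 A policy that banks early arms

A *comparison at level $k$* pulls each of two arms $2^k$ times, counting a query as a pull. If the two sums of these rewards differ by at least $\sqrt{2^{k+1}\log n}$, the policy *commits*: it plays the arm with the larger sum in all remaining rounds.

> **Algorithm 1: BANK$(n,M)$, for $M\ge2$**
>
> 1. While the bank has fewer than $M-2$ arms, use each round not divisible by $\Lambda$ to query an arm and add it to the bank. All other rounds are *test rounds*.
> 2. In test rounds, run the following loop. For phases $r=0,1,\dots$, levels $k=0,\dots,r$ and $i=1,\dots,2^{r-k}$:
>    - If bank arms $i$ and $i+1$ exist, compare them at level $k$.
>    - Compare two new arms at level $k$, and discard them unless the policy commits.

**Policy dynamics.** Almost all early rounds go to acquisition, so the bank is nearly as likely to contain an optimal arm as $M$ consecutive queries would be. The new pairs protect against a bank in which all arms have the same type.

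### 3.2 A policy based on sequential screening

A *screening rule* is a possibly randomized stopping time $\tau\ge1$ of one reward stream, with $E_q\tau<\infty$. It specifies when to discard the arm. Its *yield* is
$$y_\tau(p,q)=\frac{P_p(\tau=\infty)}{E_q\tau}.$$
Define
$$\theta(p,q)=\exp\Big(-\sum_{k\ge1}\frac1k\sum_{|h|=k}\min\{P_p(h),P_q(h)\}\Big),\qquad b(p,q)=\frac{\log\frac{1-q}{1-p}}{\log\frac{p(1-q)}{q(1-p)}} .$$
Note that $\log L_k$ has the sign of $S_k-b(p,q)k$.

**Proposition 1 (Limits of screening).** *Fix $q$.*

*(i) The maximal yield is $\theta(p,q)$, and $\Delta^2/2\le\theta<1$. A rule attains it if and only if, $P_q$-almost surely, $L_\tau\le1$ and $L_k\ge1$ for all $k<\tau$.*

*(ii) No rule attains the maximal yield at two different values of $p$.*

*(iii) For every rule, $y_\tau(p,q)/\theta(p,q)\to0$ as $p\downarrow q$.*

> **Algorithm 2: SCREEN$(n,M)$**
>
> 1. Run BANK$(n,M)$ for $M$ rounds. (If $M=1$, query one arm instead.) Keep any commitment it makes. Otherwise discard all arms and continue.
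> 2. Query and discard $m=\lceil\log^2n\rceil$ arms, one per round. Let $\hat q$ be their average reward.
> 3. Select a stopping rule. Repeatedly query an arm, pull it until the rule stops, and discard it.

The gap-aware version, SCREEN$_\Delta$, selects $\tau_b=\min\{k\ge1:S_k\le bk\}$ with $b=b(\hat q+\Delta,\hat q)$. If $\hat q\notin(0,1-\Delta)$, it selects $\tau=1$. It uses $\Delta$, but neither $q$ nor $\alpha$.

## 4 Achievable regret under limited capacity

We begin with a bound that holds even for policies that know $p$, $q$ and $\alpha$.

**Theorem 1 (Lower bounds for every reservoir).** *For $\pi\in\Pi_M$, $t\ge1$ and $\kappa\in(0,1]$,*
$$\mathbb P(\pi_t\text{ is inferior})\ge\tfrac13F(M)^{1+\kappa}e^{-3DA(t)/\kappa}.\tag{1}$$
*For every policy and every $m\ge1$,*
$$\mathbb P(\pi_t\text{ is inferior})\ge\tfrac13F(m)\,e^{-3D\alpha(m)t}.\tag{2}$$

Inequality (1) says that the first $M$ queries can count at full value, while the rest of the reservoir is discounted by a factor of order $D$.

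### 4.1 Minimax regret

**Theorem 2 (Minimax regret for all $\alpha$ and $M$).** *For $2\le M\le n$, let*
$$\Psi=\max_{1\le m\le M}F(m)\sqrt{nm}\;+\;\frac{nF(M)}{\sqrt{1+A(n)}}.$$
*There is an absolute constant $C$ such that*
$$\frac{\Psi}{C\sqrt{\log n}}\le\mathcal R(n,M,\alpha)\le C\,\Psi\log^{5/2}n .$$
*The upper bound is attained by BANK$(n,M)$.*

**Corollary 1 (Polynomial decay).** *Let $\alpha(t)=ct^{-\gamma}$ with $0<\gamma<1$ and $0<c\le1/2$. For every fixed $M\ge2$, $\mathcal R=\tilde\Theta(n^{(1+\gamma)/2})$. If $M\sim xM^*$ for a fixed $x>0$, where*
$$M^*=\Big(\frac{\gamma(1-\gamma)\log n}{2c}\Big)^{1/(1-\gamma)},$$
*then $\mathcal R=n^{\frac12+\frac\gamma2(1-x^{1-\gamma})^++o(1)}$.*

**Discussion.** The corollary follows from $A(n)\asymp n^{1-\gamma}$ and $-\log F(m)\sim cm^{1-\gamma}/(1-\gamma)$. It shows that every policy with a bounded consideration set is polynomially suboptimal in the minimax sense, and that $M^*$ is the threshold at which this loss disappears.

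### 4.2 Critical reservoirs

Let $\mathcal A_c$ be the class of reservoirs with $t\alpha(t)\to c\in(0,\infty)$. An example is $\alpha(t)=\min\{1/2,c/t\}$.

A policy now means a sequence $\pi^n\in\Pi_{M_n}$ indexed by the horizon. It has *capacity exponent* $\beta\in[0,1)$ if $M_n=n^{\beta+o(1)}$. Write
$$\rho(\pi;p,q,\alpha)=\limsup_{n\to\infty}\frac{\log\mathbb ER_n^\pi}{\log n},\qquad \mathcal E_\beta(c,y)=\big(1-c[\beta+(1-\beta)y]\big)^+ .$$

**Theorem 3 (Exact regret exponent).** *Let $\alpha\in\mathcal A_c$ and $\theta=\theta(p,q)$. Every policy with capacity exponent $\beta$ satisfies*
$$\mathbb ER^\pi_n\ge n^{\mathcal E_\beta(c,\theta)-o(1)},$$
*and SCREEN$_\Delta(n,M_n)$ has regret $n^{\mathcal E_\beta(c,\theta)+o(1)}$. If $c\theta>1$, then SCREEN$_\Delta(n,1)$ has regret $O(\log^2n)$.*

**Example.** If $p=1-q$, gambler's ruin gives $\theta=\Delta^2/p$. Take $p=3/4$, $q=1/4$ and $c=2$. An oracle that observes types has bounded regret. With noisy rewards and $n^\beta$ arms, the optimal exponent is $(1-4\beta)^+/3$.

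The next theorem describes what one policy can achieve on all instances at once.

**Theorem 4 (Exact price of adaptivity).** *Fix $q$ and $\beta\in[0,1)$.*

*(a) For every policy $\pi$ with capacity exponent $\beta$, there is a single screening rule $\tau$ such that*
$$\rho(\pi;p,q,\alpha)\ge\mathcal E_\beta\big(c,y_\tau(p,q)\big)\quad\text{for all }p\in(q,1),\ c>0,\ \alpha\in\mathcal A_c .$$

*(b) For every screening rule $\tau$ and every $M_n=n^{\beta+o(1)}$, some version of SCREEN satisfies the reverse inequality for all these $p,c,\alpha$. This version may depend on $q$.*

**Corollary 2 (Gap-aware versus gap-adaptive).** *Fix $q$ and any one policy $\pi$ that holds $n^{o(1)}$ arms.*

*(i) For any distinct $p,p'\in(q,1)$, there is a critical instance with optimal mean $p$ or $p'$ on which $\rho(\pi)>0$.*

*(ii) For any $\varepsilon>0$, there is a critical instance on which $\rho(\pi)\ge1-\varepsilon$.*

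*In both cases the instance can be chosen so that SCREEN$_\Delta(n,1)$ has regret $O(\log^2n)$.*

*Proof.* Take $\tau$ from Theorem 4(a). By Proposition 1(ii), $y_\tau<\theta$ at one of the two means. For (i), choose $c$ with $cy_\tau<1<c\theta$ there. For (ii), use Proposition 1(iii) to find $p$ with $y_\tau\le\varepsilon\theta/2$, and set $c=2/\theta$. In both cases apply Theorem 3. ∎

**Comparison with [1].** The corollary answers the question in [1] affirmatively for a class that contains both of its algorithms. It needs both fast decay and limited capacity. For $\alpha(t)=ct^{-\gamma}$ with $\gamma<1$, bound (6) below gives the gap-adaptive BANK$(n,2)$ polylogarithmic regret on each instance. For $\alpha\in\mathcal A_c$, bound (9) gives BANK$(n,n)$ the exponent $(1-c)^+$, which matches the noiseless lower bound $\Delta\sum_{t\le n}F(t)$.

**Remark (Impatient arms).** Theorems 3 and 4 also hold if the capacity limit is replaced by the rule that arms leave after $w=n^{\beta+o(1)}$ idle rounds. Every policy then lies in $\Pi_{w+1}$, and SCREEN$(n,w)$ never needs an arm that has waited that long.

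### 4.3 Endogenous reservoirs

In the second model of [1], the probability of an optimal arm decays with the number of queries rather than with time. The two models have parallel necessary conditions in [1], but with two arms their minimax rates differ polynomially.

**Proposition 2.** *Suppose the $j$-th query is optimal with probability $cj^{-\gamma}$, where $0<c\le1/2$ and $0\le\gamma<1$. Then a policy in $\Pi_2$ has regret $\tilde O(\sqrt n)$, uniformly in $p$ and $q$.*

## 5 Concluding remarks

When a reservoir depletes with time, the ability to keep arms changes the exponent of regret, and at the critical rate it determines whether ignorance of the gap has a polynomial cost. Several questions remain open. Theorem 2 leaves a factor $\log^3n$ between its bounds and does not cover $M=1$. Our policies use the horizon, and we have treated only two types.

## References

1. A. Kalvit and A. Zeevi. Bandits with dynamic arm-acquisition costs. *Allerton*, 2022. arXiv:2110.12118.
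2. A. Kalvit and A. Zeevi. From finite to countable-armed bandits. *NeurIPS*, 2020.
3. A. Kalvit and A. Zeevi. Complexity analysis of a countable-armed bandit problem. *ALT*, 2023.
4. R. de Heide, J. Cheshire, P. Ménard and A. Carpentier. Bandits with many optimal arms. *NeurIPS*, 2021.
5. G. Ghalme, S. Dhamal, S. Jain, S. Gujar and Y. Narahari. Ballooning multi-armed bandits. arXiv:2001.10055.
6. D. Zheng, X. Xu and Y. Yang. Multi-armed bandits with arriving arms: sequential screening, dynamic regret, and sublinear guarantees. arXiv:2606.09002.
7. S. Herschkorn, E. Peköz and S. Ross. Policies without memory for the infinite-armed Bernoulli bandit under the average-reward criterion. *Probab. Engrg. Inform. Sci.*, 1996.
8. A. Roy Chaudhuri and S. Kalyanakrishnan. Regret minimisation in multi-armed bandits using bounded arm memory. arXiv:1901.08387.
9. A. Agarwal, S. Khanna and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*, 2022.
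10. Y. He, Z. Ye and C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. arXiv:2405.19752.
11. L. Lai, H. V. Poor, Y. Xin and G. Georgiadis. Quickest search over multiple sequences. *IEEE Trans. Inform. Theory*, 2011.
12. M. Malloy, G. Tang and R. Nowak. The sample complexity of search over multiple populations. *IEEE Trans. Inform. Theory*, 2013.
13. K. Jamieson, D. Haas and B. Recht. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.
14. G. Lorden. Nearly-optimal sequential tests for finitely many parameter values. *Ann. Statist.*, 1977.
15. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
16. S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.
17. W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., 1971.

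## Technical appendix: General organization

1. Appendix A proves Proposition 1.
2. Appendix B develops the lower-bound framework and proves Theorem 1.
3. Appendix C analyzes BANK and proves Theorem 2 and Proposition 2.
4. Appendix D proves the lower bounds in Theorems 3 and 4.
5. Appendix E analyzes SCREEN and proves the matching upper bounds.

## A Proof of Proposition 1

**Part (i).** Let $\tau^*=\min\{k\ge1:L_k\le1\}$. For any random walk $\log L_k$ with i.i.d. steps, the Sparre Andersen identity [17, §XII.7] states that
$$1-E[s^{\tau^*};\tau^*<\infty]=\exp\Big(-\sum_{k\ge1}\frac{s^k}kP(L_k\le1)\Big),\qquad0\le s<1 .$$
Let $s\uparrow1$ under $P_p$, and do the same under $P_q$ after dividing by $1-s$. This gives
$$P_p(\tau^*=\infty)=e^{-\sum_kP_p(L_k\le1)/k},\qquad E_q\tau^*=e^{\sum_kP_q(L_k>1)/k}.$$
Hence $y_{\tau^*}=\theta$. The inner sum defining $\theta$ is positive and at most $a^k$, where $a=\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{1-\Delta^2}$. Therefore $1>\theta\ge1-a\ge\Delta^2/2$.

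For optimality, put $G'=\sup_{k\ge1}1/L_k$ and $G=\max\{1,G'\}$, and define
$$H(\ell)=E_p\min\{\ell,G\},\qquad d(\ell)=E_p(\min\{\ell,1\}-G')^+ .$$
Under $P_p$, $G'$ is $1/L_1$ times an independent copy of $G$. A change of measure gives
$$E_qH(\ell L_1)=E_p[H(\ell L_1)/L_1]=E_p\min\{\ell,G'\}=H(\ell)-d(\ell).$$
Thus $H(L_k)+\sum_{i<k}d(L_i)$ is a $P_q$-martingale that starts at $1$. Ville's inequality gives $P_p(G>x)\le1/x$, so $|H(\ell)-H(\ell')|\le|\log(\ell/\ell')|$ and the increments are bounded.

For any screening rule, $P_p(\tau=\infty)=1-E_qL_\tau$. Optional stopping now yields
$$d(1)E_q\tau-P_p(\tau=\infty)=E_q[L_\tau-H(L_\tau)]+E_q\sum_{k<\tau}[d(1)-d(L_k)].$$
Both terms on the right are non-negative, and both vanish for $\tau^*$. So the maximal yield is $d(1)=\theta$.

In particular $P_p(G'<1)>0$. It follows that $H(\ell)=\ell$ exactly when $\ell\le1$, and $d(\ell)=d(1)$ exactly when $\ell\ge1$. This proves the criterion for equality.

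**Part (ii).** The number $b(p,q)$ is the slope of the chord of $x\mapsto\log(1+e^x)$ between $\log\frac q{1-q}$ and $\log\frac p{1-p}$. By strict convexity it lies in $(q,p)$ and increases strictly with $p$.

Let $p<p'$. Along a sufficiently long run of ones followed by zeros, the running mean is non-increasing and at some step $k$ lies in $(b(p,q),b(p',q))$. This finite path has positive probability. On it, optimality at $p$ requires $\tau>k$, while optimality at $p'$ requires $\tau\le k$.

**Part (iii).** Wald's first identity gives
$$P_p(\tau=\infty)=D\,E_q\tau-E_q[L_\tau-1-\log L_\tau].$$
Let $v=q(1-q)$ and $p\downarrow q$. Then $D/\Delta^2\to1/(2v)$. The bracket is non-negative, and after division by $\Delta^2$ it tends pointwise to $(S_\tau-q\tau)^2/(2v^2)$. By Wald's second identity this limit has mean $E_q\tau/(2v)$. Fatou's lemma gives $P_p(\tau=\infty)=o(\Delta^2)$, and $\theta\ge\Delta^2/2$ completes the proof. ∎

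## B Lower-bound framework

Let $\mathbb Q$ be the law of the policy's run when every arm is inferior. Arm $j$ is queried in round $t_j$, and $h_j(s)$ is its reward string through round $s$. Sums over $j$ range over the arms queried by round $t$.

**Lemma 1 (Change of measure).** *For any policy and any $\Gamma\ge1$,*
$$\log\mathbb P(\pi_t\text{ is inferior})\ge-\log(1+\Gamma)+\mathbb E_{\mathbb Q}\sum_j\log\Big(1+\alpha(t_j)\big[\min\{L(h_j(t)),\Gamma\}-1\big]\Big).$$

*Proof.* Condition on the policy's random seed. For each history through round $t$, sum over the types of all arms other than $i=\pi_t$. This gives
$$\mathbb P(\pi_t\text{ is inferior})=\mathbb E_{\mathbb Q}\Big[(1-\alpha(t_i))\prod_{j\ne i}\big(1+\alpha(t_j)[L(h_j(t))-1]\big)\Big].$$
Truncate each likelihood ratio at $\Gamma$. For arm $i$, use $(1+\Gamma)(1-\alpha)\ge1+\alpha(\Gamma-1)$, which holds for $\alpha\le1/2$. Then apply Jensen's inequality. ∎

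The next lemma charges each pull at the reservoir's current rate, even when the arm is old. The total error from doing so is bounded in terms of the capacity.

**Lemma 2 (Capacity).** *Fix $m\ge0$. For $s>m$, let $f_s$ be functions on binary strings with $f_s(\emptyset)=0$. Let $\lambda_s\ge0$, and let $x_s,x'_s\ge0$ be non-increasing. Suppose that for all $h$,*
$$E_qf_s(hX)\ge f_s(h)-\lambda_s,\qquad-(x_s-x_{s+1})\le f_s(h)-f_{s+1}(h)\le x'_s-x'_{s+1},$$
*where $hX$ is $h$ followed by one new reward. Then for every $\pi\in\Pi_M$,*
$$\mathbb E_{\mathbb Q}\sum_{j:\,t_j>m}f_{t_j}(h_j(t))\ge-\sum_{s=m+1}^t\lambda_s-\sum_{s=m+1}^{m+M}(x_s+x'_s).$$

*Proof.* Let $t'_j\le t$ be the last round in which arm $j$ is held, and let $z_s=x_s+x_s'$. Apply the lower bound on $f_s-f_{s+1}$, then telescope and apply the upper bound:
$$\begin{aligned}f_{t_j}(h_j(t))&\ge f_{t'_j}(h_j(t'_j))-(x_{t_j}-x_{t'_j})\\&\ge\sum_{s=t_j}^{t'_j}\big[f_s(h_j(s))-f_s(h_j(s-1))\big]-(z_{t_j}-z_{t'_j}).\end{aligned}$$
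Sum over $j$. In round $s$ only the pulled arm contributes a bracket, and its conditional mean is at least $-\lambda_s$.

At most $\min\{s-m,M\}$ arms satisfy $m<t_j\le s<t'_j$. Therefore
$$\sum_{j:\,t_j>m}(z_{t_j}-z_{t'_j})\le\sum_{s>m}(z_s-z_{s+1})\min\{s-m,M\}\le\sum_{s=m+1}^{m+M}z_s.\qquad∎$$

### B.1 Proof of Theorem 1

Let $\chi(\ell)=\ell$ for $\ell\le1$ and $\chi(\ell)=1+\kappa(1-\ell^{-1/\kappa})$ for $\ell>1$. This function is continuously differentiable, and $\chi(\ell)\le\min\{\ell,1+\kappa\}$. Put
$$\varphi(\alpha,\ell)=\log\big(1+\alpha[\chi(\ell)-1]\big).$$
Direct differentiation gives $-\ell^2\partial^2_\ell\varphi\le\alpha^2$ for $\ell<1$, and $-\ell^2\partial_\ell^2\varphi\le\alpha(1+1/\kappa)+\alpha^2$ for $\ell>1$. Hence $\varphi-(3\alpha/\kappa)\log\ell$ is convex in $\ell$. Since $E_qL_1=1$, Jensen's inequality gives
$$E_q\varphi(\alpha,\ell L_1)\ge\varphi(\alpha,\ell)-3\alpha D/\kappa.\tag{3}$$

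Also $-1/(1-\alpha)\le\partial_\alpha\varphi\le\kappa$. So Lemma 2 applies with $m=0$ and
$$f_s(h)=\varphi(\alpha(s),L(h)),\quad\lambda_s=3D\alpha(s)/\kappa,\quad x_s=-\log(1-\alpha(s)),\quad x'_s=\kappa\alpha(s)\le\kappa x_s .$$
Combining it with Lemma 1 for $\Gamma=2$ proves (1).

For (2), take $\kappa=1$ and $\Gamma=2$. Arms with $t_j\le m$ contribute at least $\log F(m)$ in Lemma 1. For the other arms, (3) shows that each round lowers the expectation of $\sum_{j:t_j>m}\varphi(\alpha(t_j),L(h_j))$ by at most $3D\alpha(m)$. ∎

## C Analysis of Algorithm 1

Until it commits, BANK follows a deterministic schedule. Consider this schedule run forever without commitment.

Let $N$ be the least power of two with $N\ge8\log n/\Delta^2$. Put $W=16\Lambda^2$ and $U=WN\le256\Lambda^3/\Delta^2$. Let $T$ be the first round that completes a comparison of two arms of different types with $N$ pulls each. Define $T'\ge T$ in the same way, using new pairs only.

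**Correctness.** Given the types, Hoeffding's inequality shows that the difference in a comparison deviates from its mean by the threshold or more with probability at most $2n^{-2}$. At most $n/2$ comparisons end by round $n$. Also $N\Delta\ge2\sqrt{2N\log n}$. So outside an event of probability $1/n$, any commitment is to an optimal arm, and one occurs by round $T$ if $T\le n$.

**Timing.** Phases $0,\dots,r$ use at most $8(r+1)2^r$ test rounds, and every $\Lambda$-th round is a test round. If $2^r\le n$, then $r+1\le2\Lambda$, so phase $r$ ends by round $W2^r$.

**The bank.** Let $Z$ be the least $i$ for which bank arms $i$ and $i+1$ have different types, with $Z=\infty$ if there is none. We claim that
$$T\le2UZ\quad\text{whenever }2UZ\le n.\tag{4}$$
Choose $r$ with $NZ\le2^r<2NZ$. Phase $r-1$ has at least $2^r$ test rounds. Until the bank is full, each test round is preceded by a banking round. So at the start of phase $r$ the bank is full or has at least $2^r\ge Z+1$ arms. Phase $r$ then compares arms $Z$ and $Z+1$ with $N$ pulls each, which proves (4).

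For $m\le M-2$, the first $m$ banking rounds include every $s\le m$ not divisible by $\Lambda$. Since $-\log(1-\alpha(s))$ is non-increasing, the first $m$ bank arms are all inferior with probability at most $F(m)^{1-1/\Lambda}\le e(F(m)+1/n)$. They are no more likely to be all optimal, because $\alpha\le1/2$. Using $F(M-2)\le4F(M)$ for the last two values of $m$, we obtain
$$\mathbb P(Z\ge m)\le22\,(F(m)+1/n),\qquad0\le m\le M.\tag{5}$$

**New pairs.** The time $T'$ is independent of $Z$, and
$$\mathbb P(T'>t)\le e^{1-A(t)/U},\qquad t\le n.\tag{6}$$
This is trivial for $t<U$. Otherwise choose $r$ with $W2^r\le t<W2^{r+1}$. Each phase $i$ with $N\le2^i\le2^r$ tests $2^i/N$ new pairs at sample size $N$. These pairs have different types independently, each with probability at least $\alpha(W2^i)$. The sum of the probabilities is at least
$$\sum_i\frac{A(W2^{i+1})-A(W2^i)}U\ge\frac{A(t)-A(U)}U\ge\frac{A(t)}U-1,$$
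which proves (6).

### C.1 Proof of Theorem 2

**Upper bound.** By correctness and (4),
$$\mathbb ER_n\le1+\Delta\sqrt{2nU}\;\mathbb E[\sqrt Z;Z<\infty]+\Delta\,\mathbb P(Z=\infty)\,\mathbb E\min\{T',n\}.$$
By (5) and $F(1)\ge1/2$,
$$\mathbb E[\sqrt Z;Z<\infty]\le\sum_{m\le M}m^{-1/2}\,\mathbb P(Z\ge m)\le C\Lambda\max_{m\le M}\sqrt m\,F(m).$$
Since $A(t)\ge tA(n)/n$, summing (6) gives $\mathbb E\min\{T',n\}\le\min\{n,8nU/(1+A(n))\}$. This minimum is at most $n\sqrt{8U/(1+A(n))}$. The claim follows from $\mathbb P(Z=\infty)\le22(F(M)+1/n)$ and $\Delta\sqrt U\le16\Lambda^{3/2}$.

**Lower bound.** Take $q=1/2$ and $\Delta\le1/4$, so that $D=-\frac12\log(1-4\Delta^2)\le3\Delta^2$. A term of $\Psi$ whose factor $F$ is below $1/n$ is at most $1\le2F(1)\sqrt n$, and can be ignored.

If $m\le M$ and $F(m)\ge1/n$, then $m\alpha(m)\le A(m)\le\Lambda$. Choose $\Delta^2=m/(16n\Lambda)$ in (2). This gives
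$$\mathbb ER_n\ge\frac{F(m)\sqrt{nm}}{12e\sqrt\Lambda}.$$

If $F(M)\ge1/n$, choose $\kappa=1/\Lambda$ and $\Delta^{-2}=16\Lambda(1+A(n))$ in (1). Then $F(M)^\kappa\ge1/e$, and
$$\mathbb ER_n\ge\frac{nF(M)}{12e^2\sqrt{\Lambda(1+A(n))}}.\qquad∎$$

### C.2 Proof of Proposition 2

Let $B=\lceil(\log n)^{3/(1-\gamma)}\rceil$. For $k=0,1,\dots$, perform $B$ comparisons of new pairs at level $k$.

If $4BN\le n$, the comparisons with $N$ pulls per arm end by round $4BN$ and use arms among the first $4B\Lambda$ queries. All these pairs have equal types with probability at most $\exp(-cB(4B\Lambda)^{-\gamma})$, which is at most $1/n$ for large $n$. The correctness argument above still applies. In all cases, therefore,
$$\mathbb ER_n\le2+\Delta\min\{n,4BN\}\le2+8\sqrt{nB\log n}.\qquad∎$$

## D Lower bounds in Theorems 3 and 4

Here and in Appendix E we use a conservative test. The *$(\delta,\eta)$-guard* stops at the first $i\ge1$ with $S_i\le(q+\delta)i-B$. By Hoeffding's inequality:

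- Under any $p\ge q+2\delta$, it stops at step $i$ with probability at most $e^{-2\delta^2i-4\delta B}$. We choose $B>0$ so that these bounds sum to at most $\eta$.
- Under $q$, it runs beyond step $i\ge2B/\delta$ with probability at most $e^{-\delta^2i/2}$. So it has a finite mean $C_{\delta,\eta}$.

Fix $q$ and finitely many instances $(p_i,\alpha_i)$, $i=1,\dots,I$, with $\alpha_i\in\mathcal A_{c_i}$ and likelihood ratios $L^i$. For a probability vector $w$, put
$$\Theta(w)=\sup_\tau\sum_iw_i\,y_\tau(p_i,q),\qquad\psi(h)=\sum_iw_i\big[\min\{L^i(h),\Gamma\}-1\big].$$
Fix any $\Theta'>\Theta(w)$.

**Step 1: one arm.** We show that, for $\Gamma$ large enough, every bounded non-randomized stopping time $\sigma$ satisfies
$$E_q\psi(X_1\cdots X_\sigma)\ge-\Theta'E_q\sigma.\tag{7}$$
The case $\sigma\equiv0$ is trivial, so assume $\sigma\ge1$. Let $\mathcal H=\{\max_iL^i_\sigma>\Gamma\}$. Since $E_qL^i_\sigma=1$, we have $P_q(\mathcal H)\le I/\Gamma$ and
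$$-E_q\psi=\sum_iw_iE_q(L^i_\sigma-\Gamma)^+\le\sum_iw_iP_{p_i}(\mathcal H).$$

Let $2\delta=\min_ip_i-q$. Consider the rule that stops at $\sigma$ off $\mathcal H$, and on $\mathcal H$ runs a $(\delta,\eta)$-guard on the subsequent rewards. The definition of $\Theta(w)$ gives
$$(1-\eta)\sum_iw_iP_{p_i}(\mathcal H)\le\Theta(w)\big(E_q\sigma+C_{\delta,\eta}I/\Gamma\big).$$
Since $E_q\sigma\ge1$, taking $\eta$ small and then $\Gamma$ large proves (7).

**Step 2: the whole policy.** Define
$$V(h)=\inf_\sigma E_q\big[\psi(hX_1\cdots X_\sigma)+\Theta'\sigma\big],$$
where $\sigma\ge0$ ranges over bounded non-randomized stopping times. Then $-1\le V\le\psi\le\Gamma$, and $V(\emptyset)=0$ by (7). Taking one step and continuing nearly optimally shows that $V(h)\le\Theta'+E_qV(hX)$.

Apply Lemma 2 with $m=M=M_n$, $f_s=V/s$, $\lambda_s=\Theta'/s$, $x_s=1/s$ and $x_s'=\Gamma/s$. For $t\le n$ it gives
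$$\mathbb E_{\mathbb Q}\sum_{j:\,t_j>M}\frac{\psi(h_j(t))}{t_j}\ge-\Theta'\log\frac nM-(1+\Gamma).$$

Now apply Lemma 1 to instance $i$. Arms with $t_j\le M$ contribute at least $\log F_i(M)=-c_i\log M+o(\log n)$. For the other arms, use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. We have $\sum_s\alpha_i(s)^2<\infty$ and $\sum_{s\le n}|\alpha_i(s)-c_i/s|=o(\log n)$. Hence, uniformly in $t\le n$,
$$\frac1{c_i}\log\mathbb P_i(\pi_t\text{ is inferior})\ge-\log M+\mathbb E_{\mathbb Q}\sum_{j:\,t_j>M}\frac{\min\{L^i(h_j(t)),\Gamma\}-1}{t_j}-o(\log n).$$

The law $\mathbb Q$ is the same for every $i$. Average over $i$ with weights $w_i$, and over $t$ using concavity of the logarithm. Letting $\Theta'\downarrow\Theta(w)$ gives
$$\liminf_{n\to\infty}\sum_i\frac{w_i}{c_i}\Big(\frac{\log\mathbb E_iR_n}{\log n}-1\Big)\ge-\beta-(1-\beta)\Theta(w).\tag{8}$$
For $I=1$, Proposition 1 gives $\Theta(w)=\theta$. Together with the trivial bound $\mathbb ER_n\ge\Delta/2$, this proves the lower bound in Theorem 3.

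**Step 3: extracting one rule.** For an instance with $\alpha\in\mathcal A_c$, put
$$z(p,\alpha)=\frac{(1-\rho(\pi;p,q,\alpha))/c-\beta}{1-\beta}.$$
By (8), $\sum_iw_iz(p_i,\alpha_i)\le\Theta(w)$ for every finite family and every $w$. Since $\rho\ge0$, it remains to find one rule with $y_\tau(p,q)\ge z(p,\alpha)$ on all instances.

We use the standard encoding of stopping rules by continuation probabilities. Let $\mathcal U$ be the set of functions $u$ from binary strings to $[0,1]$ such that
$$u(h0),\,u(h1)\le u(h)\ \text{ for all }h,\qquad\sum_hP_q(h)u(h)\le1 .$$
This set is convex and compact in the product topology. The function $J_p(u)=\lim_k\sum_{|h|=k}P_p(h)u(h)$ is a decreasing limit of continuous linear functions. It is therefore affine and upper semicontinuous.

Every rule $\tau$ gives an element $u(h)=P(\tau>|h|\mid h)/E_q\tau$ of $\mathcal U$, with $J_p(u)=y_\tau(p,q)$. Conversely, given a non-zero $u\in\mathcal U$ and an independent uniform variable $\xi$, let
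$$\tau=\min\{k\ge1:u(X_1\cdots X_k)\le\xi\,u(\emptyset)\}.$$
Then $E_q\tau\le1/u(\emptyset)$ and $P_p(\tau=\infty)=J_p(u)/u(\emptyset)$. So $y_\tau(p,q)\ge J_p(u)$ for all $p$. For $u=0$, take $\tau=1$.

For a finite family, consider the vectors bounded above coordinatewise by $(J_{p_i}(u))_i$ for some $u\in\mathcal U$. They form a closed, convex, downward-closed set. If $(z(p_i,\alpha_i))_i$ lay outside it, a separating hyperplane would give a probability vector $w$ with $\sum_iw_iz(p_i,\alpha_i)>\Theta(w)$, a contradiction.

Thus the closed sets $\{u\in\mathcal U:J_p(u)\ge z(p,\alpha)\}$ have the finite intersection property. By compactness they have a common point, which gives the rule in Theorem 4(a). ∎

## E Analysis of Algorithm 2

Step 3 of SCREEN starts in round $s_0=M+m+1=n^{\beta+o(1)}$.

**Lemma 3 (Repeated screening).** *Let $\tau$ be a screening rule, $0\le y<y_\tau$ and $\nu\in(0,1]$. Suppose that*
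$$E_qe^{\nu\tau}+E_p[e^{\nu\tau};\tau<\infty]\le K,\qquad\alpha(s_0)\le\frac{\nu^2(y_\tau-y)}{2K}.$$
*If step 3 is run with $\tau$, then an inferior arm is pulled in round $t\ge s_0$ with probability at most $\exp(-y\sum_{s=s_0}^t\alpha(s))$.*

*Proof.* Let $\alpha\le\alpha(s_0)$ and $r=y\alpha$, so that $r\le\alpha\le\nu$. The exponential series gives $e^{r\tau}\le1+r\tau+(r/\nu)^2e^{\nu\tau}$ and $r\tau\le(r/\nu)e^{\nu\tau}$. Hence
$$(1-\alpha)E_qe^{r\tau}+\alpha E_p[e^{r\tau};\tau<\infty]\le1-\alpha(y_\tau-y)E_q\tau+2K\alpha^2/\nu^2\le1 .$$

Let $s_0<s_1<\cdots$ be the query times when step 3 runs forever, with $s_i=\infty$ if that query never occurs. Since $\alpha$ is non-increasing, the last display shows that
$$Y_i=\mathbf 1\{s_i<\infty\}\exp\Big(y\sum_{s_0\le s<s_i}\alpha(s)\Big)$$
is a supermartingale with $Y_0=1$. An inferior arm is discarded almost surely, so an inferior pull in round $t$ implies $t<s_i<\infty$ for some $i$. Ville's inequality gives the claim. ∎

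**A general regret bound.** Fix an instance with $\alpha\in\mathcal A_c$. Then $U=n^{o(1)}$, and $F(k)\le n^{o(1)}(k+1)^{-c}$ uniformly in $k\le n$. By (4), (5) and correctness,
$$\mathbb P(\text{no commitment by round }t)\le n^{o(1)}t^{-c}+23/n,\qquad1\le t\le M.\tag{9}$$
For $M=1$ this is trivial.

Call $y$ *attainable* if, for all large $n$, the selected rule satisfies the hypotheses of Lemma 3 for $y$ with probability at least $1-1/n$. For such $y$, given that step 1 does not commit, the expected number of later inferior pulls is at most
$$m+1+\sum_{t=s_0}^n\exp\Big(-y\sum_{s=s_0}^t\alpha(s)\Big)\le n^{o(1)}\big(n^\beta+n^{1-c(1-\beta)y}\big).\tag{10}$$
This bound also holds trivially for $y=0$. A wrong commitment contributes at most $1$ to the expected regret. Summing (9) over $t\le M$, and multiplying (10) by (9) at $t=M$, gives
$$\rho\le\max\{0,\ \beta(1-c),\ 1-c\beta-c(1-\beta)y\}=\mathcal E_\beta(c,y).\tag{11}$$
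The middle term is non-positive when $c\ge1$, and at most the third term when $c<1$.

### E.1 Upper bounds in Theorem 3

Let $b^*=b(p,q)$. For $b$ in a small neighborhood of $b^*$, Hoeffding's inequality bounds both $P_q(\tau_b>k)$ and $P_p(\tau_b=k)$ by $e^{-\zeta k}$, for a fixed $\zeta>0$. So one pair $(\nu,K)$ works in Lemma 3 for all these $b$.

On strings of any fixed length, $\tau_b$ eventually agrees with $\min\{k\ge1:L_k\le1\}$ as $b\downarrow b^*$, and with $\min\{k\ge1:L_k<1\}$ as $b\uparrow b^*$. Both rules are optimal by Proposition 1(i). The uniform tail bounds therefore give $y_{\tau_b}\to\theta$ as $b\to b^*$.

The bias of $\hat q$ is at most $A(m)/m\to0$. For each fixed $\varepsilon>0$ and large $n$, Hoeffding's inequality gives $\mathbb P(|\hat q-q|>\varepsilon)\le2e^{-\varepsilon^2m/2}\le1/n$. Since $\alpha(s_0)\to0$, every $y\in[0,\theta)$ is attainable. Then (11) gives $\rho\le\mathcal E_\beta(c,\theta)$.

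Finally, let $M=1$ and $c\theta>1$. Choose $y<\theta$ and $c'<c$ with $c'y>1$. For large $n$, the left side of (10) is at most
$$m+1+\sum_{t\ge s_0}(s_0/t)^{c'y}=O(\log^2n).\qquad∎$$

### E.2 Proof of Theorem 4(b)

The given rule $\tau$ may have heavy tails, so we truncate it. For large $j$, choose $k_j$ with $P_q(\tau>k_j)\,C_{1/j,1/j}\le1/j$. Let $\tau^{(j)}$ follow $\tau$ for $k_j$ steps and, if it has not stopped, run a $(1/j,1/j)$-guard on the subsequent rewards. Then for all $p\ge q+2/j$,
$$E_q\tau^{(j)}\le E_q\tau+1/j,\qquad P_p(\tau^{(j)}=\infty)\ge(1-1/j)P_p(\tau=\infty).$$
The guard's tail bounds supply constants $(\nu_j,K_j)$ for Lemma 3 that are uniform over these $p$.

At horizon $n$, select $\tau^{(j_n)}$, where $j_n\to\infty$ so slowly that $K_{j_n}/\nu_{j_n}^2\le\log n$ for large $n$. This choice depends on neither $p$ nor $\alpha$. On any fixed instance, $\alpha(s_0)=O(1/\log^2n)$ and $\liminf_ny_{\tau^{(j_n)}}\ge y_\tau$. So every $y\in[0,y_\tau)$ is attainable. Letting $y\uparrow y_\tau$ in (11), or taking $y=0$ if $y_\tau=0$, completes the proof. ∎
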